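# LIMITS OF SMOOTH REFORMULATION FOR PSEUDOCONVEX SEMI-INFINITE PROGRAMMING PROBLEMS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier characterizations of the solution set of a nonsmooth semi-infinite program on a Hadamard manifold assume geodesically pseudoconvex constraints and the Guignard constraint qualification (GCQ). We ask whether the constraints can also be made smooth, if arbitrarily many are allowed. In dimension at least two, this is possible for every closed convex feasible set if and only if the manifold is a surface or has constant curvature. In all other cases failure is typical. Let $U$ be the open set where the sectional curvature depends on the tangent plane, and fix a modulus $\omega$. For a Baire-generic $C^1$ convex function $g$ and every $p$ in a dense $G_\delta$ subset of $U$, no description of $\{g\le g(p)\}$ by $C^{1,\omega}$ pseudoconvex constraints satisfies (GCQ) at $p$. For $C^{2,\omega}$ constraints the same holds at almost every $p\in U$. Only the Taylor remainder at $p$ is used, and in this pointwise scale both statements are sharp.

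**Mathematics Subject Classification.** 90C34, 90C46, 53C20.

**Keywords.** Semi-infinite programming, geodesic pseudoconvexity, Guignard constraint qualification, Baire category, Hadamard manifolds.

## 1. Introduction

A semi-infinite program may have arbitrarily many constraints. In Euclidean space this freedom removes all nonsmoothness from a convex feasible set. The supporting half-spaces describe the set by affine inequalities, and this description satisfies the Guignard constraint qualification (GCQ) at every feasible point.

On manifolds, Tung *et al.* [14] obtained Karush–Kuhn–Tucker (KKT) conditions and characterizations of the solution set for smooth geodesically convex semi-infinite programs. Upadhyay and Sain [15] treated the nonsmooth problem

$$\text{(NSIP)}\qquad \min\ \phi(p)\quad\text{subject to}\quad \psi_l(p)\le0,\quad l\in A,$$

with locally Lipschitz, geodesically pseudoconvex data on a Hadamard manifold. They assume (GCQ) and work with Clarke subdifferentials. Their hypotheses can be met for every closed convex feasible set, by using its distance function as the only constraint. It is natural to hope for an improvement in which, after a change of constraints, their formulas involve only gradients of smooth constraint functions. We determine when this is possible and how severely it fails otherwise.

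Several particular substitutes for affine constraints have been examined. Kristály *et al.* [10] showed that the functions $\langle\xi,\exp_p^{-1}(\cdot)\rangle$ are all affine only in flat space. The half-spaces they define are convex in constant curvature and on surfaces [5, 11, 16]. Supporting horoballs exist only for a restricted class of convex sets [3, 6]. These results do not exclude other smooth constraints.

The closest earlier work is that of Lytchak and Petrunin [12]. They found a curvature condition that must hold along a geodesic lying in the boundary of a convex set. Qiu [13] constructed convex bodies with such a geodesic, under assumptions on the dimension or the curvature. The condition in [12] says nothing about strictly convex sets, and for a generic metric it concerns at most countably many boundary segments. In Euclidean space, Klee [9], Gruber [8] and Zamfirescu [17] used Baire category to study the limited smoothness and the vanishing curvature of typical convex bodies. Those bodies nevertheless have affine supports everywhere.

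This paper makes three contributions. First, in dimension at least two, smooth pseudoconvex descriptions satisfying (GCQ) exist for all closed convex sets exactly on surfaces and in constant curvature (Theorem 3.1). Second, we prove a quantitative form of the Lytchak–Petrunin obstruction that requires no boundary geodesic (Lemma 3.4). Third, our main result shows that wherever the curvature depends on the plane, a typical $C^1$ convex constraint cannot be exchanged for smoother pseudoconvex ones without losing (GCQ) (Theorem 4.4). Any prescribed rate in the first-order Taylor remainder is excluded at a residual set of points. Any prescribed rate in the second-order remainder is excluded almost everywhere. To our knowledge, no obstruction of this kind was known for strictly convex feasible sets or on sets of positive boundary measure.

Section 2 collects definitions and known facts. Section 3 derives the curvature obstructions. Section 4 shows that typical constraints meet them, and Section 5 concludes.

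## 2. Notations and mathematical preliminaries

Throughout, $H$ is a $C^\infty$ Hadamard manifold of dimension $n\ge2$, with distance $d$, open balls $B(p,r)$ and volume $\operatorname{vol}$. Convexity always means geodesic convexity. The Jacobi operator $R_vy=R(y,v)v$ is symmetric and negative semidefinite, and $R_vv=0$.

Let $U$ be the open set of points at which the sectional curvature is not the same for all tangent planes. Thus $p\in U$ if and only if $R_v$ is not scalar on $v^\perp$ for some unit $v\in T_pH$. By Schur's theorem, $U$ is empty exactly when $n=2$ or $H$ has constant curvature.

**Definition 2.1.** A locally Lipschitz function $\psi:H\to\mathbb R$ is *pseudoconvex* if $\psi(q)<\psi(p)$ implies $\langle\xi,\exp_p^{-1}q\rangle<0$ for every $\xi$ in the Clarke subdifferential $\partial_c\psi(p)$. A *description* of $\Omega\subseteq H$ is a family $(\psi_l)_{l\in A}$ of pseudoconvex functions with $\Omega=\bigcap_l\{\psi_l\le0\}$. The index set is arbitrary, and no uniformity in $l$ is assumed.

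Convex functions are pseudoconvex, and pseudoconvex functions have convex sublevel sets [2]. For a description of $\Omega$ and $p\in\Omega$, put

$$\mathcal N(\Omega,p)=\{\xi\in T_pH:\langle\xi,\exp_p^{-1}q\rangle\le0\ \ \forall q\in\Omega\},\qquad \Pi(p)=\operatorname{pos}\bigcup_{\psi_l(p)=0}\partial_c\psi_l(p),$$

where $\operatorname{pos}$ denotes the generated convex cone, including $0$. At a boundary point of a closed convex set, the cone $\mathcal N$ is nonzero: take a limit of unit normals at the projections of nearby exterior points.

**Definition 2.2.** A description satisfies (GCQ) at $p$ if $\Pi(p)$ is closed and $\mathcal N(\Omega,p)\subseteq\Pi(p)$.

This is the polar form of [15, Definition 3.3]. Indeed, $\exp_p^{-1}\Omega$ is star-shaped, so $\mathcal N(\Omega,p)$ is the polar of the contingent cone. For $C^1$ constraints every active gradient lies in $\mathcal N(\Omega,p)$, and (GCQ) reads $\Pi(p)=\mathcal N(\Omega,p)$. The KKT condition for (NSIP) is $0\in\partial_c\phi(p)+\Pi(p)$.

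**Definition 2.3.** A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$ and $\omega(r)\ge r$. For $j\in\{1,2\}$, a function $\psi$ is $C^{j,\omega}$ *at $p$* if it is $C^1$ near $p$ and, for some polynomial $T$ of degree at most $j$,

$$\psi(\exp_px)=T(x)+O\big(|x|^j\omega(|x|)\big)\qquad(x\to0).$$

The normalization $\omega(r)\ge r$ is harmless, since enlarging $\omega$ enlarges these classes. The single modulus $\omega(r)=1/(1-\ln r)$ covers all Hölder classes $C^{j,\alpha}$, $\alpha>0$.

**Lemma 2.4** ([12, Key Lemma 2.1]). *Let a geodesic $\gamma$, defined on an open interval, lie in a closed convex set. Then the tangent cones of the set are parallel along $\gamma$, and the largest linear subspace of the cone at $\gamma(t)$ is invariant under $R_{\gamma'(t)}$.*

**Lemma 2.5.** *Let $g:H\to\mathbb R$ be convex.*

(i) *The function $g$ is a locally uniform limit of smooth convex functions.*

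(ii) *Suppose that $C^1$ convex functions $g_i$ converge to $g$ locally uniformly, that $p_i\to p$, and that $g$ is differentiable at $p$. Then $\nabla g_i(p_i)\to\nabla g(p)$.*

(iii) *At almost every $p$, the function $g\circ\exp_p$ has a second-order expansion at $0$ with remainder $o(|x|^2)$.*

Part (i) follows from the theorem of Greene and Wu [7], which approximates $g+\varepsilon d^2(o,\cdot)$ uniformly by smooth convex functions. In (ii), the gradients are bounded and their cluster points are subgradients of $g$ at $p$. Part (iii) is Bangert's version of Alexandrov's theorem [1].

Let $\mathcal X$ be the set of $C^1$ convex functions on $H$, with the topology of locally uniform convergence of values and gradients. It is completely metrizable. By (ii), locally uniform convergence of values to a member of $\mathcal X$ already implies convergence in $\mathcal X$.

We shall use Fermi coordinates along a unit-speed geodesic $\gamma(t)=\exp_o(tv)$. Identify $\gamma'(t)^\perp$ with $v^\perp$ by parallel transport, and let $x=(t,y)$ denote the point $\exp_{\gamma(t)}y$. These coordinates are global, and $|x|$ is at most the distance from this point to $o$. Tangent vectors are written $X=(t',y')$, and in coordinate computations $|X|$ is the Euclidean norm. We have

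$$\operatorname{Hess}F(X,X)=D^2F(X,X)-DF\cdot\Gamma(X,X).$$

The Christoffel symbols vanish on $\gamma$, and the Jacobi equation gives

$$\Gamma(X,X)=t'^2\,(0,R_{\gamma'(t)}y)+O\big(|y|^2|X|^2+|y||y'||X|\big).\tag{1}$$

In particular, $\Gamma(X,X)=O(|y||X|^2)$. The constants are uniform for $|x|\le1$ and $o$ in a compact set.

## 3. Curvature obstructions to (GCQ)

We first identify the manifolds on which smooth descriptions always suffice.

**Theorem 3.1.** *The following statements are equivalent.*

(i) *Either $n=2$ or $H$ has constant curvature.*

(ii) *Every nonempty closed convex set has a $C^\infty$ description satisfying (GCQ) at all its points.*

(iii) *For every compact convex set $\Omega$ and every $p\in\Omega$, some $C^1$ description of $\Omega$ satisfies (GCQ) at $p$.*

*Proof.* Assume (i). We may suppose that the closed convex set $\Omega$ is not $H$. For $p\in\partial\Omega$ and a unit $\nu\in\mathcal N(\Omega,p)$, let $\psi_{p,\nu}$ be the first Fermi coordinate along $\exp_p(t\nu)$. This function is smooth and has no critical points. By (i), its level sets are complete totally geodesic hypersurfaces. Its derivative along a geodesic therefore vanishes identically or nowhere, so it is pseudoconvex. Moreover,

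$$\nabla\psi_{p,\nu}(p)=\nu,\qquad \{\psi_{p,\nu}\le0\}=\exp_p\{\langle\nu,\cdot\rangle\le0\}\supseteq\Omega.$$

A point $q\notin\Omega$ violates the constraint for which $p$ is the projection of $q$ and $\nu$ points to $q$. This proves (ii), which clearly implies (iii).

Now assume (iii), and suppose that (i) fails. Choose $o\in U$ and a unit $v\in T_oH$ with $R_v$ not scalar on $v^\perp$. Let $\gamma(t)=\exp_o(tv)$, and apply (iii) to $\gamma([-1,1])$ at $o$. The active gradients span $v^\perp$. If $\xi\ne0$ is one of them, the corresponding set $\{\psi_l\le0\}$ has tangent cone $\{\langle\xi,\cdot\rangle\le0\}$ at $o$. By Lemma 2.4, the parallel translate of $\xi$ is an eigenvector of $R_{\gamma'(t)}$ for $|t|<1$.

Two of these gradients have different eigenvalues at $t=0$. Hence there are orthonormal parallel eigenvector fields $e_1,e_2$, with eigenvalues $\kappa_2(t)<\kappa_1(t)\le0$ for small $|t|$. In Fermi coordinates put $y_i=\langle y,e_i\rangle$ and

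$$\Theta=(1+Mt^2)|y|^2,\qquad F_\pm=\pm y_2-y_1+\Theta,\qquad F=\max\{F_+,F_-\},$$

where $M>0$ is to be chosen. Work in a small closed ball $B$ about $o$ on which $M|t|\le1$. At a point where $F=F_\pm>0$, we have $y\ne0$, $\pm y_2=|y_2|$, and

$$\kappa_1y_1-\kappa_2|y_2|\ge\kappa_1(y_1-|y_2|)=|\kappa_1|(F-\Theta)\ge-C|y|^2.$$

At such a point, (1) gives

$$\begin{aligned}\operatorname{Hess}F_\pm(X,X)&\ge2M|y|^2t'^2+2|y'|^2-C\big(|y|^2|X|^2+|y||y'||X|\big)\\&\ge2M|y|^2t'^2+|y'|^2-C'|y|^2|X|^2,\end{aligned}$$

with $C,C'>0$ independent of $M$. Take $M=C'$, and shrink $B$ so that $C'|y|^2<1$. The last form is then positive definite. Thus $F$ has no positive interior maximum along a nonconstant geodesic in $B$, and $\Omega=B\cap\{F\le0\}$ is convex.

We have $\mathcal N(\Omega,o)=\operatorname{pos}\{e_2-e_1,-e_2-e_1\}$. Apply (iii) to $\Omega$ at $o$. Since $e_2-e_1$ spans an extreme ray, some active gradient is a positive multiple of it. The set $\Omega$ contains a segment of $\gamma$ around $o$, so Lemma 2.4 makes $e_2-e_1$ an eigenvector of $R_v$. This contradicts $\kappa_1(0)\ne\kappa_2(0)$. □

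**Remark 3.2.** (i) The implication (i)$\Rightarrow$(ii) rests on the known convexity of half-spaces [5, 11]. The wedge used for the converse is related to the bodies in [13].

(ii) For a compact convex set $\Omega$ in any $H$, any two of pseudoconvexity, smoothness and (GCQ) can be achieved together. The function $d(\cdot,\Omega)$ is convex and satisfies (GCQ), since its subdifferential at $p\in\Omega$ is the unit ball of $\mathcal N(\Omega,p)$. The smooth inequalities $\langle\nu,\exp_p^{-1}(\cdot)\rangle\le0$, for $p\in\partial\Omega$ and $\nu\in\mathcal N(\Omega,p)$, define $\Omega$ and satisfy (GCQ). Finally, if smooth convex functions $f_i$ converge to $d(\cdot,\Omega)$ locally uniformly, then the functions $f_i-\max_\Omega f_i$ describe $\Omega$.

For the rest of the paper, $n\ge3$. To treat feasible sets without edges, we study the smooth map

$$m(x,x')=\exp_p^{-1}\big(\text{midpoint of }\exp_px\text{ and }\exp_px'\big),\qquad x,x'\in T_pH.$$

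**Lemma 3.3.** *Fix $p\in H$. For unit $v\in T_pH$, $y\perp v$, $0\le t\le r/2$ and $|y|\le r\le1$,*

$$m(rv,tv+y)=\frac{r+t}2\,v+\frac12\Big(y+\frac{r(r-t)}6R_vy\Big)+O\big(r^3|y|+r|y|^2\big).$$

*Proof.* The Christoffel symbols of normal coordinates vanish at $0$. Hence $m(x,x')-(x+x')/2=O((|x|+|x'|)^3)$, and the second derivatives of $m$ are $O(r)$ in the region considered. The formula is exact for $y=0$, so it remains to compute the term linear in $y$.

Use a parallel frame along $\exp_p(sv)$. In this frame,

$$(d\exp_p)_{sv}\,y=(I-s^2R_v/6)y+O(s^3|y|).$$

Let $J$ be the Jacobi field with $J(t)=(d\exp_p)_{tv}\,y$ and $J(r)=0$. Put $b=(r+t)/2$ and $\ell=(r-t)/2$. The Jacobi equation gives

$$J(b)=\tfrac12(I+\ell^2R_v/2)J(t)+O(r^3|y|).$$

The required linear term is $(d\exp_p)_{bv}^{-1}J(b)$. The lemma follows from $b^2/6+\ell^2/2-t^2/6=r(r-t)/6$. □

The next inequality says that, in the presence of a mixed curvature term, a convex set that is very flat in one direction must bend sharply in another. Its proof iterates chords, as does the proof of Lemma 2.4 in [12].

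**Lemma 3.4.** *For each $p\in H$ there is a constant $C$ with the following property. Let $v,e,\nu\in T_pH$ be orthonormal. Let $W\ni p$ be convex, and suppose that $K=\exp_p^{-1}W$ satisfies*

$$K\subseteq\{\langle\nu,\cdot\rangle\le0\},\qquad rv-\eta\nu\in K,\qquad w(e-\sigma\nu)\in K,$$

*where $r,w>0$ and $\eta,\sigma\ge0$. Then for every integer $N\ge1$, with $\tau=Nr^2$,*

$$\langle R_ve,\nu\rangle\le C\Delta,\qquad\text{where}\quad\Delta=r+\frac wr+\tau+\frac\sigma\tau+\frac{4^N\eta}{w\tau}.$$

*Proof.* The left side is bounded, so we may assume that $\Delta$ is smaller than a suitable positive constant. All constants below depend only on $p$. Define

$$x_0=w(e-\sigma\nu),\qquad x_{j+1}=\tfrac12\,m(rv-\eta\nu,x_j).$$

These points belong to $K$ by convexity. Write $x_j=t_jv+4^{-j}wz_j$ with $z_j\perp v$. We claim that $0\le t_j\le r/2$ and $|z_j|\le2$ for $j\le N$.

This holds for $j=0$, because $\sigma\le\tau\Delta$. Suppose that it holds up to some $j<N$. Replacing $rv-\eta\nu$ by $rv$ changes the midpoint by $O(\eta)$, and $\eta\le4^{-N}w\tau\Delta$. Also $r^3+rw\le r^2\Delta$. Lemma 3.3 therefore yields

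$$t_{j+1}=\frac{r+t_j}4+O(r\Delta),\qquad z_{j+1}=z_j+c_jR_vz_j+O\big((r^2+4^{j-N}\tau)\Delta\big),\tag{2}$$

where $c_j=r(r-t_j)/6\in[r^2/12,r^2/6]$. The errors in the second formula sum to $O(\tau\Delta)$. Hence $z_{j+1}-z_0=O(\tau)$, and the claim follows by induction.

In particular, $z_j=e+O(\Delta)$ for all $j\le N$. Summing (2) and using $x_N\in K$, we obtain

$$0\ge\langle\nu,z_N\rangle=-\sigma+\Big(\sum_{j<N}c_j\Big)\langle R_ve,\nu\rangle+O(\tau\Delta).$$

Since $\sum_{j<N}c_j\ge\tau/12$ and $\sigma\le\tau\Delta$, the proof is complete. □

For orthonormal $\nu,v\in T_pH$, define the continuous nonnegative functions

$$a(\nu,v)=\max\{\langle R_ve,\nu\rangle:|e|=1,\ e\perp\nu,\ e\perp v\},\qquad a(\nu)=\max_v a(\nu,v).$$

Let $\xi\ne0$ and $\nu=\xi/|\xi|$. We call $\xi$ *nondegenerate* if $a(\nu)>0$. We call a unit vector $v\perp\xi$ *admissible for $\xi$* if $a(\nu,v)>a(\nu)/2$. Admissible vectors exist exactly when $\xi$ is nondegenerate, and then $p\in U$.

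**Definition 3.5.** Fix a modulus $\omega$. For a convex function $g$ that is differentiable at $p$, put

$$E_g(p,x)=g(\exp_px)-g(p)-\langle\nabla g(p),x\rangle\ge0.$$

For $k\in\mathbb N$, let $P_k(g)$ be the set of such points $p$ for which $\nabla g(p)\ne0$ and there are $r\in(0,1/k)$ and a vector $v$, admissible for $\nabla g(p)$, with

$$E_g(p,rv)<\exp\big(-\sqrt{\omega(r)}/r^2\big).\tag{3}$$

Define $Q_k(g)$ in the same way, with (3) replaced by

$$E_g(p,rv)<r^4\omega(r)^{-1/4}\qquad\text{and}\qquad\max_{|x|=r}E_g(p,x)<r^2/k.\tag{4}$$

Both families decrease with $k$. Put $P(g)=\bigcap_kP_k(g)$ and $Q(g)=\bigcap_kQ_k(g)$.

**Proposition 3.6.** *Let $g\in\mathcal X$ and $\Omega=\{g\le g(p)\}$. Let $\psi$ be pseudoconvex, with $\psi\le0$ on $\Omega$ and $\psi(p)=0$. Then $\nabla\psi(p)=0$ in each of the following cases:*

(a) *$p\in P(g)$ and $\psi$ is $C^{1,\omega}$ at $p$;*

(b) *$p\in Q(g)$ and $\psi$ is $C^{2,\omega}$ at $p$.*

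*Proof.* Write $\nabla g(p)=L\nu$ with $L>0$ and $|\nu|=1$. Near $0$, the derivative of $g\circ\exp_p$ in the direction $\nu$ is at least $L/2$. Hence

$$x-\frac2LE_g(p,x)\,\nu\in\exp_p^{-1}\Omega\qquad\text{for all small }x\perp\nu.\tag{5}$$

Let $W\supseteq\Omega$ be any closed convex set with $p\in\partial W$. Since $\{0\}\ne\mathcal N(W,p)\subseteq\mathcal N(\Omega,p)=\mathbb R_+\nu$, we have $\exp_p^{-1}W\subseteq\{\langle\nu,\cdot\rangle\le0\}$. For small $w>0$ put

$$\sigma_W(w)=\sup_{|e|=1,\ e\perp\nu}\ \min\{\sigma\ge0:\exp_p(w(e-\sigma\nu))\in W\}.$$

By (5), $\sigma_W(w)\to0$ as $w\to0$.

Definition 3.5 provides radii $r=r_k\to0$ and admissible vectors $v=v_k$. Choose unit vectors $e=e_k$, orthogonal to $v$ and $\nu$, with $\langle R_ve,\nu\rangle>a(\nu)/2>0$. By (5), Lemma 3.4 applies with $\eta=2E_g(p,rv)/L$ and some $\sigma\le\sigma_W(w)$. Consequently, no choice of $w$ and $N$ can give $\Delta\to0$.

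(a) We show that

$$p\in P(g)\quad\Longrightarrow\quad\limsup_{w\to0}\ \sigma_W(w)/\omega(2w)=\infty.\tag{6}$$

Suppose that the upper limit is finite. Put $b=\sqrt{\omega(r)}/r^2\ge r^{-3/2}$, and choose $w=r^2$ and $N=\lfloor b/2\rfloor$. For small $r$ we have $\sqrt{\omega(r)}/4\le\tau\le\sqrt{\omega(r)}/2$, so $\sigma/\tau=O(\sqrt{\omega(r)})$. By (3),

$$\frac{4^N\eta}{w\tau}=O\Big(r^{-5/2}\exp\big(-(1-\ln2)\,b\big)\Big)\to0.$$

Thus $\Delta\to0$, a contradiction. This proves (6).

If $\nabla\psi(p)\ne0$, then this gradient is a positive multiple of $\nu$, and $p$ lies on the boundary of $W=\{\psi\le0\}$. The expansion of $\psi$ gives $\sigma_W(w)=O(\omega(2w))$, contrary to (6).

(b) Suppose that $\nabla\psi(p)\ne0$, and let $W=\{\psi\le0\}$. After scaling $\psi$,

$$\psi(\exp_px)=\langle\nu,x\rangle+T_2(x)+O\big(|x|^2\omega(|x|)\big)$$

for a quadratic form $T_2$. Let $u\perp\nu$ be a unit vector. Apply (5) to $x=r_ku$ and use the second inequality in (4). This gives $r_k^2T_2(u)+o(r_k^2)\le0$, so $T_2\le0$ on $\nu^\perp$. For $0\le\sigma\le1$ it follows that

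$$\psi\big(\exp_p(w(u-\sigma\nu))\big)\le-w\sigma+Cw^2\sigma+Cw^2\omega(2w).$$

Hence $\sigma_W(w)=O(w\,\omega(2w))$. Choose $N=1$ and $w=r^2/\sqrt{\omega(r)}\le r^{3/2}$. Then $\tau=r^2$ and $\sigma/\tau=O(\sqrt{\omega(r)})$. The first inequality in (4) gives $\eta/(w\tau)=O(\omega(r)^{1/4})$. Again $\Delta\to0$, a contradiction. □

## 4. Failure of (GCQ) for typical feasible sets

We now show that $P(g)$ and $Q(g)$ are large for most $g$. Affine pieces are not available, so we construct convex pieces that are flat enough for (3) and (4). The first step is to make the gradient nondegenerate.

**Lemma 4.1.** *Let $Z\subset H$ be compact. The smooth functions $g$ such that $\operatorname{Hess}g\ge2\mu$ for some $\mu>0$, and such that $\nabla g$ is nondegenerate almost everywhere in $Z\cap U$, are dense in $\mathcal X$.*

*Proof.* At $p\in U$ there are orthonormal $v,e,\nu$ with $\langle R_ve,\nu\rangle\ne0$. Put $\pi_\xi x=|\xi|^2x-\langle x,\xi\rangle\xi$. The polynomial $\xi\mapsto\langle R_{\pi_\xi v}\pi_\xi e,\xi\rangle$ vanishes at every vector that is not nondegenerate, and it does not vanish at $\nu$. Hence almost every $\xi\in T_pH$ is nondegenerate.

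By compactness, there are finitely many points $b_i$ such that the vectors $\exp_p^{-1}b_i$ span $T_pH$ for every $p\in Z$. For a smooth convex $g$, put $g_\alpha=g+\sum_i\alpha_id^2(b_i,\cdot)$ with $\alpha_i>0$. Then $\operatorname{Hess}g_\alpha\ge2\sum_i\alpha_i$. For $p\in Z$, the map $\alpha\mapsto\nabla g_\alpha(p)$ is affine and has full rank. By Fubini's theorem, almost every $\alpha$ gives a function of the required kind. Let $\alpha\to0$ and use Lemma 2.5. □

The next lemma produces exponential flatness at a prescribed point.

**Lemma 4.2.** *Let $g\in\mathcal X$, let $\nabla g(o)$ be nondegenerate, and let $k\in\mathbb N$. Then $g$ is a locally uniform limit of convex functions $\tilde g$ with $o\in P_k(\tilde g)$.*

*Proof.* Assume $g(o)=0$, and write $\nabla g(o)=L\nu$ with $L>0$ and $|\nu|=1$. Use Fermi coordinates along an admissible vector $v$. Choose $M>0$ with $|\Gamma(X,X)|\le\frac M2|y||X|^2$ on $B(o,1)$. Fix $\theta\in(0,1)$. For small $r>0$, define on $B(o,r)$

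$$\delta=r\exp\Big(-\frac{\theta}{100Mr^2}\Big),\qquad\rho=\sqrt{|y|^2+\delta^2},\qquad\Phi=M\rho\Big(t^2+8r^2\ln\frac\rho\delta\Big),$$

and let $F=\langle\nu,y\rangle+\Phi$. Here $|t|\le r$ and $\delta\le\rho\le2r$. Regard $\Phi$ as a function of $(t,\rho)$. For small $r$,

$$8Mr^2\le\Phi_\rho\le\theta/10,\qquad|\Phi_t|\le4Mr^2,\qquad0\le\Phi\le\rho\Phi_\rho\le\theta r/5.$$

In particular, $|DF|\le2$.

We check that $F$ is convex. Put $\rho'=D\rho(X)$, so that $|\rho'|\le|y'|$ and $D^2\rho(X,X)=(|y'|^2-\rho'^2)/\rho$. Then

$$\begin{aligned}D^2F(X,X)&=2M\rho t'^2+4Mtt'\rho'+\frac{8Mr^2}\rho\rho'^2+\Phi_\rho\frac{|y'|^2-\rho'^2}\rho\\&\ge2M\rho t'^2-4Mr|t'||y'|+\frac{8Mr^2}\rho|y'|^2\\&\ge M\rho t'^2+\frac{4Mr^2}\rho|y'|^2\ \ge\ M\rho|X|^2.\end{aligned}$$

Since $|DF\cdot\Gamma(X,X)|\le M|y||X|^2$, we get $\operatorname{Hess}F\ge0$.

To extend $LF$ beyond the ball, consider the convex function $G=g+L\theta\,(d(o,\cdot)-r/2)$. For small $r$ we have $|g-L\langle\nu,y\rangle|\le L\theta r/10$ on $B(o,r)$. It follows that $G>LF$ where $0.9r\le d(o,\cdot)<r$, and that $G<LF$ where $d(o,\cdot)\le r/4$. Define $\tilde g=\max\{G,LF\}$ on $B(o,r)$ and $\tilde g=G$ elsewhere. This function is locally convex, hence convex, and

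$$|\tilde g-g|\le L\theta\,(d(o,\cdot)+r).$$

Finally, $\nabla\tilde g(o)=L\nu$. For $s=r/4$ and small $r$,

$$E_{\tilde g}(o,sv)=LM\delta s^2\le\exp\Big(-\frac\theta{1600Ms^2}\Big)<\exp\Big(-\frac{\sqrt{\omega(s)}}{s^2}\Big).$$

Thus $o\in P_k(\tilde g)$. Since $\theta$ is arbitrary, the lemma follows. □

The weaker flatness (4) can be produced at most points simultaneously.

**Lemma 4.3.** *Let $g$ be smooth with $\operatorname{Hess}g\ge2\mu>0$, and let $\nabla g$ be nondegenerate on a compact set $Z$. Let $k\in\mathbb N$ and $\varepsilon_0>0$. Then there are a convex function $\tilde g$ and a compact set $Z'\subseteq Q_k(\tilde g)$ such that $|\tilde g-g|\le\varepsilon_0$ and $\operatorname{vol}(Z\setminus Z')\le\varepsilon_0$.*

*Proof.* Let $Z_1$ be the closed $1$-neighborhood of $Z$, and choose $\Lambda$ with $\operatorname{Hess}g\le\Lambda$ on $Z_1$. Put $\kappa=\min\{\mu/4,1/(3k)\}$. All constants below are uniform in $o\in Z$.

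*Step 1: a local model.* For $o\in Z$, put $\xi=\nabla g(o)$ and $\nu=\xi/|\xi|$. Choose $v$ with $a(\nu,v)=a(\nu)$. In Fermi coordinates along $v$, let

$$F=g(o)+\langle\xi,y\rangle+\frac{t^2}2\langle R_v\xi,y\rangle+\kappa|y|^2+M|x|^4,$$

with $M\ge1$. Where $M|x|^2\le1$, we have $DF=(0,\xi)+O(|x|)$. By (1),

$$DF\cdot\Gamma(X,X)=\langle\xi,R_vy\rangle t'^2+O\big(|x|^2|X|^2+|x||y'||X|\big).$$

The second derivative of the cubic term in $F$ is $\langle R_v\xi,y\rangle t'^2+2tt'\langle R_v\xi,y'\rangle$. Since $R_v$ is symmetric, the leading terms cancel in the Hessian. Therefore

$$\operatorname{Hess}F(X,X)=2\kappa|y'|^2+4M|x|^2|X|^2+8M\langle x,X\rangle^2+\mathcal E,$$

where $|\mathcal E|\le C_1(|x|^2|X|^2+|x||y'||X|)$ and $C_1$ is independent of $M$. Choose $4M\ge C_1+C_1^2/(4\kappa)$. Then $|\mathcal E|\le\kappa|y'|^2+4M|x|^2|X|^2$. Hence, on a ball $B(o,r_0)$ of a fixed small radius $r_0\le1$,

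$$0\le\operatorname{Hess}F(X,X)\le3\kappa|y'|^2+16M|x|^2|X|^2,\qquad\operatorname{Hess}F\le4\kappa.\tag{7}$$

*Step 2: disjoint caps.* On $B(o,r_0)$, the function $u=g-F$ satisfies $u(o)=0$, $\nabla u(o)=0$ and $\mu\le\operatorname{Hess}u\le\Lambda$. For $r<r_0/2$, consider the cap

$$Y=\{p\in B(o,r_0):u(p)\le\mu r^2/2\}.$$

It is compact and convex, and $B(o,r\sqrt{\mu/\Lambda})\subseteq Y\subseteq\overline{B(o,r)}$. The caps thus have uniformly bounded eccentricity.

Fix $\varepsilon\in(0,1)$. By the Vitali covering theorem, finitely many pairwise disjoint caps cover $Z$ up to volume $\varepsilon$. Their radii $r$ can be taken as small as we wish. Set $\tilde g=F+\mu r^2/2$ on each chosen cap, and $\tilde g=g$ elsewhere. Near a cap we have $\tilde g=\max\{g,F+\mu r^2/2\}$, so $\tilde g$ is convex. For small radii, $0\le\tilde g-g\le\varepsilon_0$.

Let $Y'\subseteq Y$ be the image of $Y$ under $\exp_oz\mapsto\exp_o((1-\varepsilon)z)$, and let $Z'$ be the union of the sets $Y'$. For small radii, $\operatorname{vol}Y'\ge(1-\varepsilon)^{n+1}\operatorname{vol}Y$. Hence

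$$\operatorname{vol}(Z\setminus Z')\le\varepsilon+(n+1)\varepsilon\operatorname{vol}Z_1,$$

which is at most $\varepsilon_0$ if $\varepsilon$ was chosen small enough.

*Step 3: verification of (4).* Let $p\in Y'$ and $s=\varepsilon\mu r/(8\Lambda)\le r$. Convexity gives $u(p)\le(1-\varepsilon)\mu r^2/2$, and $|\nabla u|\le2\Lambda r$ on $\overline{B(o,2r)}$. Thus $\overline{B(p,s)}\subseteq Y$. By (7),

$$\max_{|z|=s}E_{\tilde g}(p,z)\le2\kappa s^2<s^2/k.$$

In coordinates, $\nabla F(p)=(0,\xi)+O(r)$, and $|\xi|$ is bounded away from zero on $Z$. Hence there is a unit vector $v_p\perp\nabla F(p)$ with $v_p=\partial_t+O(r)$. The number $a(\nu,v)=a(\nu)$ is also bounded away from zero on $Z$. By uniform continuity, $v_p$ is admissible for $\nabla F(p)$ when $r$ is small.

Along the geodesic of length $s$ from $p$ in the direction $v_p$, both $|x|$ and $|y'|$ are $O(r)$. By (7),

$$E_{\tilde g}(p,sv_p)\le C_2r^2s^2=C_3s^4,$$

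where $C_3$ does not depend on $o$, $r$ or $p$. For small radii, $s<1/k$ and $C_3<\omega(s)^{-1/4}$. Hence $Z'\subseteq Q_k(\tilde g)$. □

We can now prove the main result.

**Theorem 4.4.** *Let $H$ have dimension $n\ge3$ and nonconstant curvature, and let $\omega$ be a modulus. Every $g$ in a dense $G_\delta$ subset of $\mathcal X$ is strictly convex, has compact sublevel sets, and has the following properties.*

(a) *For every $p$ in a dense $G_\delta$ subset of $U$, no description of $\{g\le g(p)\}$ whose active constraints are $C^{1,\omega}$ at $p$ satisfies (GCQ) at $p$.*

(b) *For almost every $p\in U$, no description of $\{g\le g(p)\}$ whose active constraints are $C^{2,\omega}$ at $p$ satisfies (GCQ) at $p$.*

*More precisely, in both cases $\nabla g(p)\ne0$, while every such description has $\Pi(p)=\{0\}$. Its KKT condition therefore fails at $p$ for every objective with $0\notin\partial_c\phi(p)$.*

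*Proof.* The inequalities defining $P_k$ and $Q_k$ are strict, so Lemma 2.5(ii) gives the following stability property. Suppose that $g_i\in\mathcal X$ converge locally uniformly to a convex function $g$, and that $p_i\to p\in P_k(g)$. Then $p_i\in P_k(g_i)$ for large $i$. The same holds for $Q_k$. In particular, $P_k(g)$ and $Q_k(g)$ are open when $g\in\mathcal X$.

For $k\in\mathbb N$ and a ball $B$ from a countable base of $U$, put

$$\mathcal O_{k,B}=\{g\in\mathcal X:P_k(g)\cap B\ne\emptyset\}.$$

This set is open by stability. To see that it is dense, use Lemma 4.1 to obtain a nondegenerate gradient at some point of $B$. Then apply Lemma 4.2 and smooth the result by Lemma 2.5(i). By stability, the point stays in $P_k$.

Fix $o\in H$, let $U_k=U\cap B(o,k)$, and put

$$\mathcal O_k=\{g\in\mathcal X:\operatorname{vol}(U_k\setminus Q_k(g))<1/k\}.$$

This set is open by stability and Fatou's lemma. For density, take $g$ as in Lemma 4.1 for the compact set $\overline{B(o,k)}$. Choose a compact subset of $U_k$ of nearly full volume on which $\nabla g$ is nondegenerate. Apply Lemma 4.3 and then Lemma 2.5(i). By stability and Fatou's lemma, sufficiently close smooth approximations belong to $\mathcal O_k$.

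Next, consider the condition that the midpoint inequality for $g$ is strict for all pairs in $\overline{B(o,k)}$ at distance at least $1/k$. Consider also the condition that $g>g(o)$ on some sphere about $o$. These conditions are open, and they hold after adding $\varepsilon d^2(o,\cdot)$ to any member of $\mathcal X$. The first, for all $k$, gives strict convexity. The second gives compact sublevel sets.

By Baire's theorem, the intersection of all these open dense sets is a dense $G_\delta$ subset of $\mathcal X$. Let $g$ belong to it. Each $P_k(g)$ is open and dense in $U$, so $P(g)$ is a dense $G_\delta$ subset of $U$. For $k\ge\max\{i,j\}$,

$$\operatorname{vol}(U_i\setminus Q_j(g))\le\operatorname{vol}(U_k\setminus Q_k(g))<1/k.$$

Hence $\operatorname{vol}(U\setminus Q(g))=0$. Proposition 3.6 gives $\Pi(p)=\{0\}$ for $p\in P(g)$ in case (a), and for $p\in Q(g)$ in case (b). The normal cone contains $\nabla g(p)\ne0$, so (GCQ) fails. □

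**Remark 4.5.** (i) Both parts are sharp in the pointwise scale of Definition 2.3. The single $C^1$ constraint $g-g(p)$ satisfies (GCQ) whenever $\nabla g(p)\ne0$. Its first-order remainder is $o(|x|)$ at every point. By Lemma 2.5(iii), its second-order remainder is $o(|x|^2)$ almost everywhere. Thus the remainders $o(|x|^j)$ are attainable, but no improvement of them fixed in advance is.

(ii) By Theorem 3.1, neither the assumption on the dimension nor the assumption on the curvature can be removed.

The conclusions can also be stated for a fixed feasible set.

**Corollary 4.6.** *Let $g$ be as in Theorem 4.4. For each $j\in\{1,2\}$ there is $c>\min g$ such that the boundary of $\Omega=\{g\le c\}$ meets $U$, and (GCQ) fails at every point $p$ of a set $\Sigma\subseteq\partial\Omega\cap U$ for all descriptions that are $C^{j,\omega}$ at $p$. For $j=1$, the set $\Sigma$ is a dense $G_\delta$ subset of $\partial\Omega\cap U$. For $j=2$, it has full surface measure in $\partial\Omega\cap U$.*

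*Proof.* The map $g$ is open on the nonempty open set $U'=U\cap\{\nabla g\ne0\}$. For a ball $B\subseteq U'$, the set $g(B)\setminus g(B\cap P_k(g))$ is therefore nowhere dense. For $j=1$, choose $c\in g(U')$ outside these sets, for all $k$ and all $B$ in a countable base of $U'$. Then take $\Sigma=P(g)\cap\partial\Omega$. For $j=2$, take $\Sigma=Q(g)\cap\partial\Omega$. By the coarea formula, almost every $c\in g(U')$ is suitable. □

Part (a) also excludes a large class of nonsmooth constraints. On a real-analytic Hadamard manifold, call $\psi$ *tame at $p$* if the germ of $\{\psi\le0\}$ at $p$, read in an analytic chart, is definable in $\mathbb R_{\mathrm{an},\exp}$. This is the real field with restricted analytic functions and the exponential, so all subanalytic constraints are tame. Van den Dries and Miller [4] proved that every definable function of one variable is bounded, for large arguments, by some iterate of $\exp$. Write $\ln_i$ for the $i$-fold logarithm. By a diagonal choice, there are moduli with

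$$1/\ln_i(1/r)=O(\omega(r))\quad\text{as }r\to0,\quad\text{for every }i.\tag{8}$$

**Corollary 4.7.** *If $H$ is real analytic and $\omega$ satisfies (8), then in Theorem 4.4(a) each active constraint may be either $C^{1,\omega}$ at $p$ or tame at $p$.*

*Proof.* Let $p\in P(g)$, let $\psi$ be an active constraint that is tame at $p$, and put $W=\{\psi\le0\}$. Suppose that $p\in\partial W$. Since $\exp_p$ is analytic, $\sigma_W$ is definable on some interval $(0,w_0]$, and it tends to zero at $0$. The definable function

$$z\mapsto\inf\{b\ge1/w_0:\ \sigma_W(w)\le1/z\text{ for all }w\le1/b\}$$

is eventually smaller than an iterate of $\exp$. Hence $\sigma_W(w)\le1/\ln_i(1/w)$ for some $i$ and all small $w$. By (8), this contradicts (6).

Thus $p$ is an interior point of $W$, and so a local maximizer of $\psi$. Then $0\in\partial_c\psi(p)$, and pseudoconvexity makes $p$ a global minimizer. Hence $\psi$ vanishes near $p$, and $\partial_c\psi(p)=\{0\}$. □

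**Example 4.8.** Let $H$ be the manifold of positive definite matrices of order at least two, with the affine-invariant metric. It is real analytic and homogeneous, and its curvature is not constant, so $U=H$. Take $\omega$ as in (8), $g$ as in Theorem 4.4, and $p\in P(g)$. Put $\nu=\nabla g(p)/|\nabla g(p)|$ and $q=\exp_p\nu$, and consider

$$\min\ d^2(q,z)\quad\text{subject to}\quad g(z)\le g(p).$$

The objective has gradient $-2\nu$ at $p$. Hence $p$ is the unique solution, with multiplier $2/|\nabla g(p)|$, and Slater's condition holds.

Now describe the same feasible set by any family of pseudoconvex constraints, each of which is either $C^{1,\alpha}$ for some $\alpha>0$ or tame. This allows all finite formulas built from matrix entries, eigenvalues, Riemannian distances, arithmetic operations, exponentials, logarithms and maxima. By Corollary 4.7, the resulting (NSIP) has no KKT multiplier at its solution. The multiplier characterizations of [14, 15] therefore cannot be applied to any of these formulations.

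## 5. Conclusion and future directions

The constraints in the theory of [15] can always be replaced by smooth ones, keeping pseudoconvexity and (GCQ), on surfaces and in constant curvature. On every other Hadamard manifold of dimension at least three this fails, even for compact, strictly convex feasible sets given by one $C^1$ convex inequality. Where the curvature depends on the plane, such sets are typical, and the attainable pointwise regularity is determined both in category and in measure.

Two questions remain open. Theorem 4.4(b) does not decide whether constraints of class $C^{1,1}$ or $C^2$ on a whole neighborhood can satisfy (GCQ) at almost every boundary point. It would also be useful to know the Hausdorff dimension of the set of boundary points at which all $C^{1,\alpha}$ descriptions fail, as a function of $\alpha$.
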